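# Nearly Matching Bounds and Waterfall Laws for Binary Raptor Codes under Maximum-Likelihood (ML) Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. bounded the probability that a Raptor code with a random systematic precode is decoded by the ML rule from $m$ packets. Their bounds, and later ones for general precodes, rest on the first two moments of the number of confusable codewords, and can miss the decoding transition by a linear number of packets. This paper gives a lower bound and an upper bound in terms of one explicit function. They differ essentially by a shift of $O(\log m\log nm)$ in its argument, where $n$ is the precode length, apart from terms due to light codewords and to degrees above $3n/4$. For the random precode, the lower bound has no other additive error. For a fixed rate and a fixed bounded degree distribution, under explicit nondegeneracy conditions, two limit laws follow. One is a Gaussian waterfall with explicit variance, with the failure probability determined up to a factor $1+o(1)$ down to values $\exp(-\Theta(n/\ln^6 n))$. The other is an explicit law for a bounded overhead.

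## I. Introduction

A Raptor code [2] maps $k$ source packets to $n$ intermediate packets with a precode, and then sends random XORs of the intermediate packets. Its basic figure of merit is the probability $\Pr(A_m^k)$ that $m$ received packets determine the source.

Following Rahnavard et al. [3], Wang et al. [1] bounded $\Pr(A_m^k)$ by the union and Bonferroni inequalities. The closest later work is that of Lázaro et al. [4]. They treat arbitrary precodes, use the sharper Dawson–Sankoff inequality, and derive an upper bound on the ML threshold, which they note need not be tight. Such moment bounds can be dominated by rare matrices with very large kernels (see Section IV).

The rank formula of Coja-Oghlan et al. [5] locates the transition up to $o(n)$ packets. A full-rank criterion for rows of weight at least three is proved in [6]. Gaussian laws are known for iterative LDPC decoding [7], for adjacency ranks [8], and for the number of components of a random graph [9], which corresponds to packets of degree two. These results do not give the shape of the ML transition for a general degree distribution.

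The contributions are as follows.

- For every binary precode and every degree distribution, the dimension left undecoded is compared with a combinatorial deficiency. The comparison is multiplicative, so it remains useful for very rare events. It yields a lower bound on $\Pr(A_m^k)$ that nearly matches an upper bound (Theorems 2 and 3).
- For the ensemble of [1], with fixed rate, bounded degrees and a unique nondegenerate interior critical point, the waterfall is Gaussian up to an error $O(\ln^2 n/\sqrt n)$. The failure probability is found up to a factor $1+o(1)$ for as many as $n/\ln^3 n$ packets beyond the threshold (Corollary 4).
- If instead the degree distribution, scaled by the rate, lies strictly below the soliton curve, the overhead has an explicit limit law (Corollary 5).

Several tools are borrowed. The deficiency is that of Hall and Rado [10], and its extremal set is that of Dulmage and Mendelsohn [11]. Its law, which serves here as a lemma, is computed by Wiener–Hopf factorization [12]. The resulting formula is related to the volume formulas of [13], [14], the urn processes of [15], and the Maxwell construction [16]. The passage to binary codes uses Lindeberg's replacement method.

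Section II describes the model. Section III derives the bounds and their special cases. Section IV gives examples, and Section V concludes.

## II. A Review of Raptor Codes

The precode is a $k$-dimensional subspace $\mathcal C\subseteq\mathbb F_2^n$. The $(n,k,\eta)$ precode of [1] has generator matrix $[\mathbf I_k\,|\,\mathbf P]^T$, where $\mathbf P$ has independent Bernoulli$(\eta)$ entries and $0<\eta<1$. The *information weight* of a vector is its weight on the first $k$ coordinates.

Packet $j$ is the XOR over a *support* $S_j\subseteq[n]$. The supports are independent. Each has size $d\ge1$ with probability $\Omega_d$ and is uniform given its size. Put
$$\Omega(x)=\sum_d\Omega_dx^d,\qquad \omega(s)=\sum_d\Omega_d\frac{\binom sd}{\binom nd},\qquad \kappa(w)=1-\omega(n-w).$$
Thus $\omega(s)$ is the probability that a support lies in a given $s$-set. It is nondecreasing and convex.

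As in [1], $J(r)$ is the probability that a support meets a given $r$-set evenly. Also, $D(i,r)$ is the probability that the $(n,k,\eta)$ precode maps a given word of weight $i$ to a word of weight $r$.

Write $S\perp V$ if $\sum_{v\in S}c_v=0$ for all $c\in V$. Let $N_m$ be the dimension of the subcode of $\mathcal C$ orthogonal to $S_1,\dots,S_m$. Then $A_m^k=\{N_m=0\}$.

**The function in the bounds.** Reveal the coordinates in uniformly random order, and consider the subcode that vanishes on the revealed ones. Let $w_i$ be the size of its support when its dimension is $k-i+1$. Independently, let $X_1,\dots,X_m$ be the first $m$ spacings of $m$ uniform points in $[0,1]$. For $1\le l\le\min(k,m)$, define
$$\Psi_l(m)=\Pr\Big[\sum_{i=1}^{l}X_i\min\Big(1,\frac{w_j}{w_i}\Big)\le\kappa(w_j)\ \text{ for } j=1,\dots,l\Big].\tag{1}$$
Set $\Psi_l(m)=1$ for $l\le0$, and $\Psi_l(m)=0$ for $l>\min(k,m)$. Let $\Psi^\circ_l$ denote this function for the code $\mathbb F_2^n$, for which $w_i=n-i+1$.

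**The deficiency.** For $K\subseteq[n]$, let $V_K$ be the subcode vanishing on $K$. Then $r(K)=k-\dim V_K$ is a matroid rank function. A *flat* is a set to which no element can be added without raising its rank.

Let $e(K)$ count the supports contained in $K$, and let $\varphi(K)=e(K)-r(K)$. Define
$$Z_m=\max_K\big[\dim V_K-\#\{j:S_j\not\subseteq K\}\big]=k-m+\max_K\varphi(K).\tag{2}$$
Since $\varphi$ is supermodular, the union of its maximizers is a maximizer. This largest maximizer is a flat, called the *critical flat*.

For a flat $H\ne[n]$, let $\mathcal L_m(H,j)$ be the event that:

- $\varphi(K)\le\varphi(H)$ for all $K\subseteq H$;
- exactly $j$ of the $m$ supports are not contained in $H$;
- each of these $j$ supports has at least two elements outside $H$.

**Lemma 1.** *For every precode, every $\Omega$, every $m\ge0$ and all integers $x,y$:*

*(a) $N_m\ge Z_m$.*

*(b) $\Pr(Z_m\le x)=\Psi_{k-x}(m)$.*

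*(c) $\displaystyle\sum_{\text{flats }H\ne[n]}\ \sum_{j\le\dim V_H-y}\Pr\big(\mathcal L_m(H,j)\big)\le n\Pr(Z_m\ge y)$.*

*Proof.* See Appendix A. ∎

## III. Performance Analysis of Raptor Codes

### A. Lower Bound on the Decoding Success Probability

For $m\ge1$, put
$$L=\lceil4\ln(2nm)\rceil,\qquad \Omega_>=\sum_{d>3n/4}\Omega_d,\qquad \Delta=\big\lceil600L\ln(em)+4m\Omega_>\big\rceil .$$

**Theorem 2.** *Let $\Omega$ be any degree distribution, and let $m\ge1$.*

*(a) For every binary precode and every integer $y$,*
$$\mathbb E\min\big(1,2^{N_m-y-\Delta}\big)\le\Big(1+\frac1n\Big)\,\mathbb E\min\big(1,2^{Z_m-y}\big).\tag{3}$$

*(b) For the $(n,k,\eta)$ precode,*
$$\Pr(A_m^k)\ge1-\Big(1+\frac1n\Big)\sum_{j\ge1}2^{-j}\big[1-\Psi^\circ_{k+\Delta+2+j}(m)\big]-\varepsilon_0,\tag{4}$$
*where*
$$\varepsilon_0=\sum_{i\ge1:\ (n-k)|1-2\eta|^i>1}\binom ki\sum_rD(i,r)J(r)^m .$$
*In particular, $\varepsilon_0=0$ when $\eta=1/2$.*

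*(c) For every binary precode, every $\beta\in(0,1]$, every integer $a\ge1$, and $m'=m+\lceil(\Delta+2a)/\beta\rceil$,*
$$\Pr(A_{m'}^k)\ge1-\Big(1+\frac1n\Big)\big[1-\Psi_k(m)\big]-\frac3{2^{a}}-\sum_{\substack{0\ne c\in\mathcal C\\ J(|c|)>1-\beta}}J(|c|)^{m'}.$$

*Proof.* We turn the supports in (2) into parity checks, one at a time. A replacement raises the deficiency only if the support leaves the critical flat $H$ and yet is orthogonal to $V_H$. Steps 1 and 2 show that this is rare.

Fix $1\le t\le m$. For a flat $H$, group the coordinates outside $H$ into *classes* that define the same linear functional on $V_H$. These functionals are nonzero. Let $c_1\ge c_2\ge\cdots$ be the class sizes. Let $G_u$ be the union of the first $u$ classes, or of all classes if there are fewer. For a random support $S$, put
$$B_u=\Pr(S\subseteq H\cup G_u,\ |S\setminus H|\ge2),\qquad B=\Pr(|S\setminus H|\ge2),$$
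$$p(H)=\Pr(S\not\subseteq H,\ S\perp V_H).$$
Call $H$ *regular* if $tB_u\le32(u+L)$ for all $u\ge1$. The flat $[n]$ is regular.

*Step 1: every regular flat satisfies*
$$p(H)\le 140L/t+\Omega_>.\tag{5}$$

The event defining $p(H)$ forces $|S\setminus H|\ge2$. Its part with $S\subseteq H\cup G_L$ has probability at most $B_L\le64L/t$. On the remaining part, there is a $u\in\{L,2L,4L,\dots\}$ such that
$$S\subseteq H\cup G_{2u},\qquad S\not\subseteq H\cup G_u .$$
At most $\log_2n$ values of $u$ can occur.

For such a $u$, let $K_u$ consist of $c_u$ elements from each of the first $u$ classes, together with $G_{2u}\setminus G_u$. Choose all the $K_u$ to contain one fixed element from each of the first $L$ classes. Then $S$ meets $K_u$. Moreover $|K_u|\ge uc_u$, and every class has at most $c_u$ elements in $K_u$.

If $S$ contains some $K_u$, it contains the $L$ fixed elements. This has probability at most
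$$\sum_d\Omega_d(d/n)^L\le(3/4)^L+\Omega_>\le1/t+\Omega_>.$$

Otherwise, condition on $S\setminus K_u$ and on $|S\cap K_u|\in[1,|K_u|-1]$. One of $S\cap K_u$ and $K_u\setminus S$ is then a uniform nonempty subset of $K_u$ of size at most $|K_u|/2$. The condition $S\perp V_H$ prescribes the sum of its functionals. Expose its elements one by one. The last must fall in a prescribed class, which has probability at most $c_u/(|K_u|/2)\le2/u$.

The event defining $B_{2u}$ is determined by the conditioning. So this $u$ contributes at most $2B_{2u}/u\le192/t$. Since $64L+192\log_2n+1\le140L$, (5) follows.

*Step 2: the critical flat is seldom irregular, even in the tails.* Let $f$ be the distribution function on $\mathbb Z$ with increments
$$\nabla f(z)=f(z)-f(z-1)=2^{-|z|}/3 .$$
Then $f(z+1)\le2f(z)$ and $\nabla f(z+1)\ge\nabla f(z)/2$. We claim that, for any code, $t$ supports and any integer $c$,
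$$\mathbb E\big[f(Z_t+c);\ \text{the critical flat is irregular}\big]\le2ne^{-L}\,\mathbb Ef(Z_t+c).\tag{6}$$

Suppose the critical flat is $H\ne[n]$ and $j$ supports leave it. Then $Z_t=\dim V_H-j$. The event $\mathcal L_t(H,j)$ holds, because a support with a single element $v\notin H$ would make $H\cup\{v\}$ a maximizer. Similarly, fewer than $u$ of these $j$ supports lie in $H\cup G_u$, because $r(H\cup G_u)\le r(H)+u$.

If $H$ is irregular, then at least one of the following holds:

1. $jB_u>2(u+L)B$ for some $u$;
2. $tB>8(j+L)$.

Indeed, suppose both fail. If $j\ge L$, then $tB\le16j$, so $tB_u\le32(u+L)$. If $j<L$, then $tB_u\le tB\le16L$.

Consider a pair $(H,j)$ satisfying condition 1. Given $\mathcal L_t(H,j)$, the number of the $j$ supports that lie in $H\cup G_u$ is binomial, with mean $jB_u/B>2(u+L)$. By Chernoff's bound, it is less than $u$ with probability at most $2^ue^{-(u+L)}\le e^{-L}$.

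Now consider a pair satisfying condition 2. The probability of $\mathcal L_t(H,j)$ is $\binom tjB^j$ times a factor that depends only on $H$ and $t-j$. Hence
$$\Pr\big(\mathcal L_{t+L}(H,j+L)\big)=\Pr\big(\mathcal L_t(H,j)\big)\prod_{i=1}^L\frac{(t+i)B}{j+i}\ge8^L\Pr\big(\mathcal L_t(H,j)\big).$$

Sum over the pairs, using Lemma 1(c) and $Z_{t+L}\le Z_t$. For every integer $y$,
$$\Pr(\text{irregular},\,Z_t\ge y)\le ne^{-L}\Pr(Z_t\ge y)+n8^{-L}\Pr(Z_t\ge y-L).$$
Multiply by $\nabla f(y+c)$, sum over $y$, and use $f(z+L)\le2^Lf(z)$. This proves (6).

*Step 3: replacement.* Let $\mathcal C_j$ be the subcode orthogonal to $S_1,\dots,S_j$. Let $Z^{(j)}$ be the deficiency of $\mathcal C_j$ with the supports $S_{j+1},\dots,S_m$. Then $Z^{(0)}=Z_m$ and $Z^{(m)}=N_m$.

Fix $j$. Let $Y$ and $H$ be the deficiency and critical flat of $\mathcal C_{j-1}$ with the $t=m-j$ supports $S_{j+1},\dots,S_m$. Both are independent of $S_j$.

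Using $S_j$ as a support lowers the term of $K$ in (2) by $\mathbf 1\{S_j\not\subseteq K\}$. Using it as a parity check lowers that term by $\mathbf 1\{S_j\not\perp V_K\}$. Every maximizer $K$ satisfies $K\subseteq H$ and $V_K\supseteq V_H$. Therefore
$$Z^{(j-1)}=Y-\mathbf 1\{S_j\not\subseteq H\},\qquad Z^{(j)}=Y-\mathbf 1\{S_j\not\perp V_H\}.\tag{7}$$

Let $b_1,\dots,b_m$ be new independent Bernoulli variables with means
$$\pi_j=\min\Big(1,\frac{280L}{m-j}+2\Omega_>\Big)\quad(j<m),\qquad\pi_m=1.$$
Put $T_j=\sum_{i>j}b_i$. For an integer $c$, put $\alpha_j=\mathbb Ef(Z^{(j)}+T_j+c)$.

If $\pi_j=1$, then (7) gives $\alpha_j\le\alpha_{j-1}$. Otherwise, condition on everything except $S_j$ and $b_j$, and let $z=Y+T_j+c$. Start from the conditional mean of $f(Z^{(j-1)}+T_j+c)$.

- Replacing $Z^{(j-1)}$ by $Z^{(j)}$ raises it by $p(H)\nabla f(z)$.
- Adding $b_j$ to the argument raises it by at least $\pi_j\min\{\nabla f(z),\nabla f(z+1)\}\ge\pi_j\nabla f(z)/2$.

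For regular $H$, the second gain is at least the first, by (5). For irregular $H$, the first gain is at most $f(z)$. Apply (6) conditionally on $\mathcal C_{j-1}$ and $T_j$, and use $Y\le Z^{(j-1)}+1$. This gives $\alpha_j\le(1+4ne^{-L})\alpha_{j-1}$. Hence
$$\mathbb Ef(N_m+c)\le\exp(4nme^{-L})\,\mathbb Ef(Z_m+T_0+c).\tag{8}$$

We have $\mathbb ET_0\le1+280L\ln(em)+2m\Omega_>$. Let $\tau=\lceil2\mathbb ET_0\rceil+L$, so that $\tau+L\le\Delta$. Since $\mathbb E2^{T_0}\le e^{\mathbb ET_0}$, we get $\mathbb E2^{\max(T_0-\tau,0)}\le1+2^{-L}$. Thus $T_0$ may be replaced by $\tau$ in (8), at the cost of a factor $1+2^{-L}$.

Finally, $f(z)=\frac23 2^z$ for $z\le0$, and $f(z)=1-\frac132^{-z}$ for $z\ge0$. Consequently
$$f(z)\le\min(1,2^z)\le\frac{f(z+L)}{1-2^{-L}} .$$
Take $c=-y-\tau$. This gives (3), because
$$\exp(4nme^{-L})\,\frac{1+2^{-L}}{1-2^{-L}}\le e^{0.6/n}\le1+\frac1n.$$

*Step 4: proof of (b).* Codewords whose information weight occurs in $\varepsilon_0$ cause failure with probability at most $\varepsilon_0$. This is the union bound of [1], restricted to those words. Any other nonzero vector with information weight $i\ge1$ is a codeword with probability at most
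$$\Big(\frac{1+|1-2\eta|^i}2\Big)^{n-k}\le e\,2^{-(n-k)}.$$
A nonzero vector with $i=0$ is never a codeword.

Let $N$ be the nullity of the LT matrix, whose rows are the indicators of the supports. Given this matrix, the remaining words cause failure with probability at most $\min(1,2^{N-(n-k)+2})$. Apply (3) to the code $\mathbb F_2^n$ with $y=n-k-2-\Delta$. The identity
$$\mathbb E\min(1,2^{Z_m-y})=\sum_{j\ge1}2^{-j}\Pr(Z_m>y-j)$$
and Lemma 1(b) then give (4).

*Step 5: proof of (c).* Taking $y=a$ in (3) gives
$$\Pr(N_m\ge\Delta+a)\le(1+1/n)\big[1-\Psi_k(m)+2^{-a}\big].$$
Outside this event, fewer than $2^{\Delta+a}$ codewords survive $m$ packets. Each survivor with $J(|c|)\le1-\beta$ also survives the next $m'-m$ packets with probability at most $e^{-\Delta-2a}$. These words contribute at most $2^{-a}$. The union bound covers all other codewords. ∎

### B. Upper Bound on the Decoding Success Probability

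**Theorem 3.** *For every binary precode, every $\Omega$ and every $m$,*
$$\Pr(A_m^k)\le\min\{\Psi_k(m),\Psi^\circ_k(m)\}.\tag{9}$$
*In particular, $\Pr(A_m^k)\le\Psi_k^\circ(m)$ for the $(n,k,\eta)$ ensemble.*

*Proof.* By Lemma 1(a,b), $\Pr(N_m=0)\le\Pr(Z_m\le0)=\Psi_k(m)$. Success also requires the LT matrix to have nullity at most $n-k$. The same lemma, applied to $\mathbb F_2^n$, bounds that probability by $\Psi_k^\circ(m)$. ∎

### C. Two Special Cases of the Derived Bounds

In this subsection the precode is $(n,k,\eta)$ with $k=\lfloor Rn\rfloor$. The numbers $R,\eta\in(0,1)$ and the polynomial $\Omega$ are fixed, and $n\to\infty$. Positive constants $c,C$ may depend on $R,\eta,\Omega$ and may change from line to line.

For $k\le m=O(n)$, we have $\Delta=O(\ln^2n)$ and $\varepsilon_0\le e^{-cn}$. To see the latter, note that $\varepsilon_0$ involves $e^{o(n)}$ information words. The parity bits of each are independent, with means bounded away from $0$ and $1$. So its codeword has weight $r\in[cn,(1-c)n]$, except with exponentially small probability. For such $r$,
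$$J(r)=\tfrac12\big[1+\Omega(1-2r/n)\big]+O(1/n)$$
is bounded away from $1$.

Let $\rho(x)=x+(1-x)\ln(1-x)$ be the soliton generating function, and define
$$\gamma=\max_{0\le x\le R}\frac{R-\rho(x)}{1-\Omega(x)}.\tag{10}$$
Let $g_x(y)=\min\{1,(1-x)/(1-y)\}$ for $0\le y\le R$, and $g_x(y)=0$ for $y>R$. Put
$$a(x,y)=g_x(y)-1+\Omega(x),\qquad \Lambda(x,\theta)=n\int_0^{m/n}\ln\big(1-\theta a(x,y)\big)\,dy,$$
$$I_m=\min_{0\le x\le R}\ \max_{0\le\theta\le1/2}\Lambda(x,\theta).$$
Write $Q$ for the standard Gaussian tail function.

**Corollary 4.** *Suppose that the maximum in (10) is attained only at $x_0\in(0,R)$, and that $\gamma(1-x_0)\Omega''(x_0)<1$. Then*
$$\sigma^2=\frac{R-x_0^2}{(1-\Omega(x_0))^2}-\gamma$$
*is positive, and the following hold.*

*(a) Uniformly in $m$,*
$$1-\Pr(A_m^k)=Q\Big(\frac{m-\gamma n}{\sigma\sqrt n}\Big)+O\Big(\frac{\ln^2n}{\sqrt n}\Big).$$

*(b) Uniformly for $\gamma n<m\le\gamma n+n/\ln^3n$,*
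$$1-\Pr(A_m^k)=(1+o(1))\,Q\big(\sqrt{2I_m}\big),\qquad I_m=(1+o(1))\frac{(m-\gamma n)^2}{2\sigma^2n}.$$

*Proof.* Put $\xi=m/n-\gamma$ and $h(x)=R-\rho(x)-\gamma(1-\Omega(x))$. By hypothesis, $h\le0$ on $[0,R]$, its only zero is $x_0$, and $h''(x_0)<0$. Since $x=0$ is not a maximizer, $\gamma>R$. Integration gives
$$\int_0^{m/n}a(x,y)\,dy=h(x)-\xi(1-\Omega(x)),$$
$$v:=\int_0^\gamma a(x_0,y)^2dy=(1-\Omega(x_0))^2\sigma^2>0 .$$
By monotonicity in $m$, it suffices to prove (a) for $|m-\gamma n|\le\sqrt n\ln n$.

*Step 1: reduction to a maximum.* Write $X_i=E_i/\Gamma$, where the $E_i$ are independent unit exponentials and $\Gamma=\sum_{i\le m+1}E_i$. Let
$$W(x)=\sum_{i=1}^{m+1}a(x,i/n)E_i .$$
The sum in (4) is the mean of $1-\Psi_l^\circ(m)$, where $l=k+\Delta+2+G$ and $G$ is independent with $\Pr(G=j)=2^{-j}$. Let $\mathcal G$ be the event that $\Gamma\le Cn$ and $G\le cn$, with $c$ small. Its complement has exponentially small probability.

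On $\mathcal G$, the function $W$ is $O(n)$-Lipschitz, and $\kappa(w_j)=1-\Omega(j/n)+O(1/n)$. Multiply the constraints in (1) by $\Gamma$. The largest difference between their left and right sides is then
$$\max_{[0,R]}W+O\Big(1+l-k+\sum_{k<i\le l}E_i\Big).\tag{11}$$
The same holds for $l=k$.

*Step 2: choice of a tilt.* For (a), take $x_*=x_0$ and $\theta=0$. For (b), let $(x_*,\theta)$ attain $I_m$.

The function $\Lambda(x,\cdot)/n$ vanishes at $0$ and has slope $|h(x)|+\xi(1-\Omega(x))$ there. Its second derivative is negative, bounded, and bounded away from zero. Comparison with $x_0$ therefore gives $h(x_*)=O(\xi)$. Hence $x_*\to x_0$ and $0<\theta=O(\xi)$. Both extrema are interior, so both partial derivatives of $\Lambda$ vanish at $(x_*,\theta)$. Near $(x_0,0)$ the second derivative is $-v+o(1)$, so
$$I_m=(1+o(1))\,nv\theta^2/2=(1+o(1))\,n\xi^2/(2\sigma^2).\tag{12}$$

In either case, let $\Pr_\theta$ have density proportional to $e^{\theta W(x_*)}$. Under it, the $E_i$ are independent exponentials with rates $1-\theta a(x_*,i/n)$. Moreover $\mathbb E_\theta W(x)=nM(x)+O(1)$, where
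$$M(x)=\int_0^{m/n}\frac{a(x,y)}{1-\theta a(x_*,y)}\,dy .$$
The difference $M-h$ and its first two derivatives are $O(|\xi|)$ on $[0,R]$. In (b), stationarity gives $M(x_*)=M'(x_*)=0$. In (a), $M'(x_*)=O(|\xi|)$. So in both cases
$$\mathbb E_\theta[W(x)-W(x_*)]\le-cn(x-x_*)^2+O(\ln^2n).$$

*Step 3: removal of the maximum.* Let $\Xi=\max_j|\sum_{i\le j}(E_i-\mathbb E_\theta E_i)|$. Summation by parts shows that $W-\mathbb E_\theta W$ is $C\Xi$-Lipschitz. Hence
$$\max W-W(x_*)\le C\Xi^2/n+O(\ln^2n).$$
The maximal Bernstein inequality gives $\Pr_\theta(\Xi^2/n>s)\le Ce^{-cs}$ for $s=O(n)$.

On $\mathcal G$, let $X$ be $\max W-W(x_*)$ plus the error bound in (11). Set $X=0$ outside $\mathcal G$. Then $X=O(n)$, and
$$\Pr\nolimits_\theta(X>C\ln^2n+s)\le Ce^{-cs}\qquad(s\ge0).$$
Take $b=C'\ln^2n$ with $C'$ large, and let $\Phi=\mathbb Ee^{\theta W(x_*)}$. Since $\theta=o(1)$,
$$\Pr\big(X>b,\ W(x_*)>-X\big)\le\Phi\,\mathbb E_\theta[e^{\theta X};X>b]\le\Phi/n^2.$$
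Bounds (4) and (9) now give
$$\Pr(W(x_*)>b)-e^{-cn}\le1-\Pr(A_m^k)\le\Big(1+\frac1n\Big)\Pr(W(x_*)>-b)+\frac{2\Phi}{n^2}+e^{-cn}.\tag{13}$$

*Step 4: normal approximation.* We use the Berry–Esseen theorem [12]. For a sum of independent variables with variance $s^2$, the Kolmogorov distance to the matching Gaussian is at most $Cs^{-3}$ times the sum of the third absolute central moments. Here this is $O(n^{-1/2})$.

In (a), $W(x_0)$ has mean $-(m-\gamma n)(1-\Omega(x_0))+O(1)$ and variance $nv(1+O(\ln n/\sqrt n))$. So (13) proves (a).

In (b), $\Phi=e^{-I_m+O(\theta)}$ and $\theta b=o(1)$. Under $\Pr_\theta$, the sum $W(x_*)$ has mean $O(1)$ and variance $s^2\sim nv$. The function $w\mapsto e^{-\theta w}\mathbf 1\{w>\pm b\}$ has bounded total variation. Hence
$$\Pr(W(x_*)>\pm b)=\Phi\Big[e^{\theta^2s^2/2}Q(\theta s)+O\Big(\frac{\ln^2n}{\sqrt n}\Big)\Big].$$
The first term in brackets has order $1/(1+\theta s)\ge c\ln^3n/\sqrt n$, so it dominates.

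By (12), $\theta s\sim\sqrt{2I_m}$. The function $e^{z^2/2}Q(z)$ on $z\ge0$ changes by a factor $1+o(1)$ when $z$ does. Since $I_m=o(n)$, the other terms in (13) are negligible. This proves (b). ∎

**Corollary 5.** *Suppose that $R\,\Omega(x)<\rho(x)$ for $0<x\le R$, and that $2R\Omega_2<1$. Let $\mu=-\frac12\ln(1-2R\Omega_2)-R\Omega_2$. Then, for every fixed integer $a\ge0$,*
$$\Pr(A_{k+a}^k)\longrightarrow\sum_{j=0}^ae^{-\mu}\frac{\mu^j}{j!}\prod_{i>a-j}(1-2^{-i}).$$

*Proof.* See Appendix B. For $\Omega_2=0$, the rank statement proved there corresponds to the criterion of [6]. ∎

## IV. Examples

### A. Comparison with the Union Bound

Take $\Omega(x)=x^2$, $\eta=1/2$ and $R=(2+\ln2)/4$. Corollary 4 applies with
$$x_0=\tfrac12,\qquad\gamma=\ln2\approx0.693,\qquad\sigma^2=(4-5\ln2)/9 .$$
In the union bound of [1], [4], the codewords of weight $n/4$ contribute approximately $\exp(0.3359\,n-0.4700\,m)$. That bound is therefore vacuous for all $m\le0.71n$ when $n$ is large. This range contains the whole waterfall.

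### B. Necessity of a Shift

Take $\mathcal C=\mathbb F_2^n$, $\Omega(x)=x^2$ and $m=\lfloor Rn\rfloor$ with $R<1/2$. By the random graph fact quoted in Appendix B, $Z_m=n-m$ with high probability, while $N_m-Z_m$ tends to a Poisson$(\mu)$ variable. Since $\mu\to\infty$ as $R\uparrow1/2$, no absolute constant can replace $\Delta$ in (3).

A term for very large degrees is also needed. With the same code, $\Omega(x)=x^n$ and $m=n$, one has $Z_m=0$ and $N_m=n-1$.

## V. Conclusion

The function (1) bounds the ML success probability of a binary Raptor code from above. It also bounds it from below, after a polylogarithmic shift and the stated corrections. For nondegenerate fixed ensembles, this gives the waterfall and its tail, or the law of a bounded overhead.

The constant in $\Delta$ has not been optimized, and (4) is informative only when $n-k>\Delta$. It therefore says nothing at the short lengths simulated in [1]. Degenerate or tied maxima in (10) are not treated, nor are exact prefactors at a linear distance from the threshold.

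## Appendix A: Proof of Lemma 1

**Part (a).** Supports inside $K$ impose no condition on $V_K$. Each other support lowers the dimension by at most one.

**A factorization.** Consider any matroid on $[n]$, and let the number of supports be Poisson$(\lambda)$. For flats $F\subseteq G$, put
$$q=r(G)-r(F),\qquad\nu=\lambda\omega(|G|)-\lambda\omega(|F|).$$
We compare two experiments on the interval $[F,G]$.

In the first, let $H(F,G)$ be the largest maximizer of $\varphi$ between $F$ and $G$. Let $\delta=\varphi(G)-\varphi(F)$. For a flat $H$ in the interval, supermodularity gives
$$H(F,G)=H\iff H(F,H)=H\ \text{ and }\ H(H,G)=H.\tag{14}$$
The two events on the right involve disjoint families of supports, so they are independent. Define
$$O_{FG}(z)=\mathbb E[z^\delta;H(F,G)=G],\qquad U_{FG}(z)=\mathbb E[z^\delta;H(F,G)=F].$$
Since $\delta+q$ is Poisson$(\nu)$,
$$\sum_HO_{FH}(z)U_{HG}(z)=z^{-q}e^{\nu(z-1)}\qquad(z\neq0).\tag{15}$$

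In the second experiment, give each element of $G\setminus F$ an independent unit exponential clock. The flat spanned by $F$ and the elements that have rung passes through a chain $F=F_0\subset\dots\subset F_q=G$, at times $0=h_0<\dots<h_q$. By memorylessness, the variables
$$E_i=(h_i-h_{i-1})\,|G\setminus F_{i-1}|$$
are independent unit exponentials, and they are independent of the chain.

Give $F_0$ the score $0$, and let step $i$ add
$$\lambda\omega(|F_i|)-\lambda\omega(|F_{i-1}|)-h_i\big(|F_i|-|F_{i-1}|\big)$$
to the score. The final score is $\tilde\delta=\nu-\sum_iE_i$. Let $\tilde H(F,G)$ be the last flat of maximal score.

We claim that (14) also holds for $\tilde H$. The chain passes through $H$ exactly when the chain of $[F,H]$ ends before any clock in $G\setminus H$ rings. In that case it is the concatenation of the chains of $[F,H]$ and $[H,G]$, with the same times, and the scores add. This gives the forward implication.

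Conversely, suppose that $F\ne H\ne G$ and both events on the right hold. The last step into $H$ has a nonnegative increment, and the first step out of $H$ has a negative one. By convexity of $\omega$, their times satisfy
$$h_{\rm in}\le\lambda\big[\omega(|H|+1)-\omega(|H|)\big]<h_{\rm out}.\tag{16}$$
So the chain does pass through $H$, which proves the claim. The two events are again independent.

Define $\tilde O,\tilde U$ like $O,U$, with $\tilde H$ in place of $H$ and $e^{(z-1)\tilde\delta}$ in place of $z^\delta$. They satisfy (15) for $\operatorname{Re}z>0$.

We prove $O=\tilde O$ and $U=\tilde U$ by induction on $q$. All four equal $1$ when $q=0$. For $q\ge1$, subtract the two versions of (15). The induction hypothesis leaves
$$O_{FG}-\tilde O_{FG}=\tilde U_{FG}-U_{FG}\qquad(\operatorname{Re}z>0).\tag{17}$$
The left side is entire, since $\delta\ge0$ and $0\le\tilde\delta\le\nu$ on the relevant events. We check that it is bounded.

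- On $\operatorname{Re}z\ge1$, both terms on the right have modulus at most $1$, since $\delta<0$ and $\tilde\delta<0$ on their events. They also tend to $0$ as $z\to+\infty$.
- On $\operatorname{Re}z\le1$, we have $|\tilde O_{FG}|\le1$. Also $|O_{FG}|\le1$ for $|z|\le1$. For $|z|\ge1$, solve (15) for $O_{FG}$. All other terms are bounded, because $|U_{HG}|\le1$ and $O_{FH}=\tilde O_{FH}$ for $H\ne G$.

By Liouville's theorem, both sides of (17) vanish. At $z=1$ this gives
$$\Pr\big(H(F,G)=G\big)=\Pr\big(\tilde H(F,G)=G\big).\tag{18}$$

**Part (b).** Let $l=k-x\in[1,k]$; the other cases are trivial. Apply (18) to the rank function $\min(r,l)$, with $F$ the smallest flat and $G=[n]$. The first event is $\{Z\le x\}$. The second is
$$\sum_{i\le l}E_i\min(1,w_j/w_i)\le\lambda\kappa(w_j)\qquad(1\le j\le l).\tag{19}$$

Regard $P_i=E_1+\dots+E_i$ as the points of a unit Poisson process, extending the sequence $E_i$ as needed. The constraint $j=1$ forces $P_l\le\lambda$. Given $m$ points in $[0,\lambda]$, the event (19) thus has probability $\Psi_l(m)$. Comparing coefficients of $e^{-\lambda}\lambda^m/m!$ proves (b).

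**Part (c).** Fix $s<n$, and put
$$w=n-s,\qquad\omega'=\omega(s+1)-\omega(s),\qquad B=\kappa(w)-w\omega',\qquad l=k-y+1.$$
For a flat $H$ of size $s$ and rank $i<l$, the Poisson version of the inner sum in (c) is
$$O_{F_0H}(1)\;e^{-\lambda w\omega'}\;\Pr\big(\mathrm{Poisson}(\lambda B)<l-i\big).\tag{20}$$
Flats of rank at least $l$ contribute nothing.

Run the clock experiment on the whole matroid. Let $\mathcal E_s$ be the event that some $F_i$ with $i<l$ has size $s$, that its score is at least every earlier score, and that
$$h_{i+1}>\lambda\omega',\qquad wh_i+E_{i+1}+\dots+E_l>\lambda\kappa(w).\tag{21}$$

The probability that $\mathcal E_s$ occurs with $F_i=H$ equals (20). Indeed, the clocks in $H$ give the first factor by (18), and they force $h_i\le\lambda\omega'$ as in (16). No clock outside $H$ may ring before time $\lambda\omega'$, which gives the second factor. Memorylessness gives the third.

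Next, put
$$A=P_i-wh_i=\sum_{j\le i}h_j\big(|F_j|-|F_{j-1}|\big).$$
The score of $F_i$ is nonnegative, so $A\le\lambda\omega(s)$, and hence $P_i\le\lambda$. Conditions (21) read
$$P_{i+1}>A+\lambda w\omega',\qquad P_l>A+\lambda\kappa(w).$$
Both thresholds are at most $\lambda$. So $\mathcal E_s$ depends only on the chain and on the points in $[0,\lambda]$, and it is invariant under rescaling of that interval.

Comparing coefficients, the part of the sum in (c) with $|H|=s$ equals the probability of $\mathcal E_s$ given $m$ points. If $y\ge1$, then (21) violates constraint $i+1$ of (19). This probability is therefore at most $1-\Psi_l(m)=\Pr(Z_m\ge y)$. If $y\le0$, it is at most $1=\Pr(Z_m\ge y)$. Summing over $s=0,\dots,n-1$ proves (c). ∎

## Appendix B: Proof of Corollary 5

Let $m=k+a$. The hypothesis forces $\Omega_1=0$. A *dependency* is a nonempty set of rows of the LT matrix with sum zero. We write whp for "with probability tending to one".

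*Step 1: dependencies are short.* The function $(\rho(x)-R\Omega(x))/x^2$ extends to a positive continuous function on $[0,R]$. Hence $R'\Omega\le\rho$ on $[0,R']$ for some $R'\in(R,1)$. Let $m'=\lfloor R'n\rfloor$. For $R''<R'$ and $0\le x\le R''$,
$$R''-\rho(x)-R'(1-\Omega(x))\le R''-R'<0.$$
The law of large numbers for the spacings in (1) gives $\Psi^\circ_{\lfloor R''n\rfloor}(m')\to1$. By (3), the first $m'$ rows have expected rank $m'-o(n)$.

The probability that a row lies in the span of the earlier rows is nondecreasing in its index. It is therefore $o(1)$ at index $m$. By symmetry, the expected number of the first $m$ rows that belong to a dependency among them is $o(n)$. So for each $\epsilon>0$, whp every dependency has at most $\epsilon n$ rows.

*Step 2: short dependencies use only rows of degree two.* We use the standard character sum, as in [17]. Let $\chi_1,\dots,\chi_n$ be independent uniform signs with average $y$. Let $k_d$ be the average of $\prod_{v\in S}\chi_v$ over all $d$-sets $S$. Then
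$$k_0=1,\qquad k_1=y,\qquad (n-d)k_{d+1}=nyk_d-dk_{d-1}.$$
Thus $k_2=y^2+O(1/n)$, and $k_d=O(|y|^3+n^{-3/2})$ for each fixed $d\ge3$.

Put $K=\sum_d\Omega_dk_d$ and $K_3=\sum_{d\ge3}\Omega_dk_d$. The expected number of dependencies with at most $\epsilon n$ rows, one of which has degree at least three, is at most
$$\sum_{l\le\epsilon n}l\binom ml\,\mathbb E\big[K_3K^{l-1}\big].$$

Since $R\Omega_2<1/2$, there are $y_0>0$ and $c_0<1/2$ such that $m|K|\le c_0ny^2+O(1)$ for $|y|\le y_0$. Hoeffding's inequality gives $\Pr(\sqrt n|y|>s)\le2e^{-s^2/2}$. So the range $|y|\le y_0$ contributes at most
$$\mathbb E\big[m|K_3|e^{m|K|};|y|\le y_0\big]=O(n^{-1/2}).$$
The remaining range contributes at most $2e^{-ny_0^2/2}\sum_{l\le\epsilon n}l\binom ml$. This tends to zero for small $\epsilon$.

The rows of degree two are $(R\Omega_2+o(1))n$ independent uniform edges whp. We use the following classical fact [18]. With $(c/2+o(1))n$ such edges and $c<1$, whp each component has at most one cycle. The number of cycles, double edges included, tends to a Poisson variable with mean $\sum_{l\ge2}c^l/(2l)$.

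With $c=2R\Omega_2$, the dimension of the space of dependencies therefore tends to Poisson$(\mu)$.

*Step 3: the precode.* Condition on an LT matrix for which this dimension is $j$. If $j>a$, its rank is below $k$ and decoding fails. Otherwise its kernel has dimension $n-k-b$, where $b=a-j$.

Fix $\ell>b$. Whp the matrix has $\ell$ linearly independent columns in parity positions. Indeed, whp its first $\lfloor\ln n\rfloor$ supports are disjoint, and at least $\ell$ of them contain a parity position. Set aside the $\ell$ precode checks belonging to these positions. Let $V$ be the part of the kernel that satisfies all the other checks. Then $\dim V\ge\ell-b$.

Call a vector *heavy* if its information weight exceeds $\ln^2n$. Whp every nonzero vector of $V$ is heavy. Information weight zero is excluded by the choice of columns. Any other light vector of $V$ differs in at most $\ell$ places from a light nonzero codeword. There are $e^{o(n)}$ such vectors, and the estimate used for $\varepsilon_0$ in Section III-C excludes them.

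A heavy vector satisfies each check independently with probability $\frac12+O(|1-2\eta|^{\ln^2n})$. The expected number of heavy vectors in $V$ is therefore at most $2^{\ell-b}+o(1)$. Whp there are at least $2^{\ell-b}-1$ of them, and at least $2^{\ell-b}$ more if $\dim V>\ell-b$. Hence
$$\Pr(\dim V>\ell-b)\le2^{b-\ell}+o(1).$$

Suppose that $\dim V=\ell-b$ and that all nonzero vectors of $V$ are heavy. By Fourier inversion, the $\ell$ remaining checks restrict to asymptotically uniform independent functionals on $V$. They have trivial common kernel with probability
$$\prod_{i=b+1}^{\ell}(1-2^{-i})+o(1).$$
Let $n\to\infty$, then let $\ell\to\infty$, and average over $j$. ∎

## References

[1] P. Wang, G. Mao, Z. Lin, M. Ding, W. Liang, X. Ge, and Z. Lin, "Performance analysis of Raptor codes under maximum-likelihood (ML) decoding," arXiv:1501.07323.

[2] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

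[3] N. Rahnavard, B. Vellambi, and F. Fekri, "Rateless codes with unequal error protection property," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] F. Lázaro, G. Liva, G. Bauch, and E. Paolini, "Bounds on the error probability of Raptor codes under maximum likelihood decoding," arXiv:1809.01515.

[5] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," arXiv:1906.05757.

[6] A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller, and M. Rolvien, "The full rank condition for sparse random matrices," arXiv:2112.14090.

[7] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," arXiv:cs/0406050.

[8] M. Glasgow, M. Kwan, A. Sah, and M. Sawhney, "A central limit theorem for the matching number of a sparse random graph," arXiv:2402.05851.

[9] A. Puhalskii, "Stochastic processes in random graphs," *Ann. Probab.*, vol. 33, 2005.

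[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[11] A. Dulmage and N. Mendelsohn, "Coverings of bipartite graphs," *Canad. J. Math.*, vol. 10, 1958.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] A. Postnikov, "Permutohedra, associahedra, and beyond," *Int. Math. Res. Not.*, 2009.

[14] C. Eur and M. Larson, "Intersection theory of polymatroids," *Int. Math. Res. Not.*, 2024.

[15] M. Hessler and J. Wästlund, "Edge cover and polymatroid flow problems," *Electron. J. Probab.*, vol. 15, 2010.

[16] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] R. Darling, M. Penrose, A. Wade, and S. Zabell, "Rank deficiency in sparse random GF[2] matrices," arXiv:1211.5455.

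[18] S. Janson, D. Knuth, T. Łuczak, and B. Pittel, "The birth of the giant component," *Random Structures Algorithms*, vol. 4, 1993.
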